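# A short proof of the strong consistency of marginal location M-estimators with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianco, Boente, González-Manteiga and Pérez-González (2008) stated three consistency theorems for robust estimators of a marginal location when responses are missing at random. We treat all three through one inequality and the strong law of large numbers. The theorems on the weighted simplified and averaged estimators are obtained in full, and the score function need only be bounded and continuous. For the averaged estimator, the sign condition refers to the law of the regression function, as in the original proof. The theorem on the weighted imputed estimator puts no condition on the regression fit, and we show that it is false as stated. Our argument proves it when the fit has a limit, correct or not; for its uniform convergence part, that limit must have a continuous law.

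*AMS Subject Classification:* Primary 62F35, Secondary 62G20.

*Key words and phrases:* Inverse Probability Weighting, M-location Functionals, Missing at Random, Strong Consistency.

## 1 Introduction

Consider the partially linear model

$$y_i=m(\mathbf x_i,t_i)+\epsilon_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta_0+g_0(t_i)+\epsilon_i ,\qquad 1\le i\le n, \tag{1}$$

with $\mathbf x_i\in\mathbb R^d$, $t_i\in[0,1]$, and symmetric errors independent of the covariates. Some responses are not recorded, and one wishes to estimate the location $\theta$ of their marginal distribution.

The classical remedies are to weight the recorded responses (Horvitz and Thompson, 1952), to average predictions (Cheng, 1994), or to combine the two (Robins, Rotnitzky and Zhao, 1994). Wang, Linton and Härdle (2004) studied such estimators of the mean under (1). Bianco, Boente, González-Manteiga and Pérez-González (2008), hereafter BBGP, proposed an M-estimator of each kind. Their main results, Theorems 4.1 to 4.3, assert strong consistency. Our comments concern this report, which we have not compared with its 2010 journal version.

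BBGP first show that an estimated distribution converges, and then transfer the convergence to the estimating equation. For Theorem 4.1 they prove convergence on each Borel set, leave uniformity to the reader, and use an integration by parts bound. For Theorem 4.2 they appeal to the arguments of Lemma 1 in Bianco and Boente (2004), and use a second bound, in the Prohorov distance. Related later work also passes through the estimated distribution; see Sued and Yohai (2013), Molina, Sued, Valdora and Yohai (2017) and Bianco *et al.* (2020).

Our aim is to replace these steps by a single one. We bound each summand by its supremum over a small ball centred at the true, unestimated, argument. This absorbs the estimated weights, the fitted values and the estimated scale at once, and it also gives uniformity. The device is due to Wald (1949), and its use for uniform laws of large numbers is classical (Tauchen, 1985; Newey and McFadden, 1994, Lemma 2.4). We only let the ball cover the argument as well as the parameter. No transfer bound and no derivative of the score function are then needed.

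This proves Theorems 4.1 and 4.2 of BBGP, the latter with a misprint corrected (Section 3.1). Their Theorem 4.3 cannot be proved as stated, because both of its conclusions can fail. We prove it under additional conditions on the fit.

Section 2 recalls the estimators, Section 3 states the results and Section 4 contains some closing remarks. All proofs are in the Appendix.

## 2 The estimators

Let $(y_i,\mathbf x_i,t_i,\delta_i)$ be independent copies of $(Y,\mathbf X,T,\delta)$, where $\delta$ indicates that $Y$ is recorded. Responses are missing at random, that is,

$$P(\delta=1\mid Y,\mathbf X,T)=p(\mathbf X,T). \tag{2}$$

Let $F$ be the distribution function of $Y$ and $P_Z$ the law of $Z=m(\mathbf X,T)$. Given a score function $\psi_1$, put

$$\lambda(a,\sigma)=E\psi_1\Big(\frac{Y-a}{\sigma}\Big),\qquad \lambda_Z(a,\sigma)=E\psi_1\Big(\frac{Z-a}{\sigma}\Big).$$

### 2.1 The regression fit

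The fitted values are $\widehat m_i=\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}+\widehat g_n(t_i)$. Here $\widehat{\boldsymbol\beta}$ is a profile estimator whose form will play no role, and $\widehat g_n(t)$ solves

$$\sum_{j=1}^n\delta_jK\Big(\frac{t_j-t}{h_n}\Big)\,\psi\Big(\frac{y_j-\mathbf x_j^{\mathrm T}\widehat{\boldsymbol\beta}-\widehat g_n(t)}{\widehat s(t)}\Big)=0, \tag{3}$$

for a nonnegative integrable kernel $K$, a bandwidth $h_n$, an odd bounded score $\psi$ and a scale $\widehat s(t)$.

### 2.2 The marginal estimators

Let $p_n$ be any estimator of $p$, and put $\widehat w_i=\delta_i/p_n(\mathbf x_i,t_i)$. Define

$$\widehat F_{\rm S}(y)=\frac1n\sum_{i=1}^n\widehat w_iI(y_i\le y),\qquad \widehat F_{\rm MA}(y)=\frac1n\sum_{i=1}^nI(\widehat m_i\le y),$$

$$\widehat F_{\rm W}(y)=\widehat F_{\rm S}(y)+\frac1n\sum_{i=1}^n(1-\widehat w_i)I(\widehat m_i\le y).$$

For each of the three subscripts, let $\widehat\lambda_\bullet(a,\sigma)=\int\psi_1((y-a)/\sigma)\,d\widehat F_\bullet(y)$. The **weighted simplified** (S), **averaged** (MA) and **weighted imputed** (W) M-estimators solve $\widehat\lambda_\bullet(a,\widehat\sigma)=0$ in $a$, where $\widehat\sigma$ is a scale estimator. All scales are positive.

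## 3 Main results

We use the following conditions.

**A1** $\psi_1$ is bounded and continuous.

**A2** $\inf_{(\mathbf x,t)}p(\mathbf x,t)=A>0$.

**A3** $\sup_{(\mathbf x,t)}|p_n(\mathbf x,t)-p(\mathbf x,t)|\xrightarrow{a.s.}0$.

Conditions **A2** and **A3** are those of BBGP. Their **A1** is stronger, since it also asks for a bounded and integrable derivative.

We say that a function *changes sign at* $\theta$ if it takes positive and negative values in every neighborhood of $\theta$. BBGP assume a unique change of sign, but uniqueness is not needed. An equation *has a consistent solution* if there are $\widehat\theta_n\xrightarrow{a.s.}\theta$ which, with probability one, solve it for all large $n$.

**Theorem 3.1** (Theorem 4.1 of BBGP). *Under **A2** and **A3**:*

*a) $\|\widehat F_{\rm S}-F\|_\infty\xrightarrow{a.s.}0$.*

*b) If also **A1** holds, $\widehat\sigma\xrightarrow{a.s.}\sigma_0$ and $\lambda(\cdot,\sigma_0)$ changes sign at $\theta$, then $\widehat\lambda_{\rm S}(a,\widehat\sigma)=0$ has a consistent solution.*

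**Theorem 3.2** (Theorem 4.2 of BBGP). *Let $\widetilde m$ be an estimator with $\sup_{\mathcal K}|\widetilde m-m|\xrightarrow{a.s.}0$ for every compact set $\mathcal K$. Let $\widetilde P_n$ be the empirical measure of the values $\widetilde m_i=\widetilde m(\mathbf x_i,t_i)$.*

*a) The Prohorov distance satisfies $\Pi(\widetilde P_n,P_Z)\xrightarrow{a.s.}0$.*

*b) If also **A1** holds, $\widehat\sigma\xrightarrow{a.s.}\sigma_Z$ and $\lambda_Z(\cdot,\sigma_Z)$ changes sign at $\theta$, then $\sum_i\psi_1((\widetilde m_i-a)/\widehat\sigma)=0$ has a consistent solution.*

Taking $\widetilde m(\mathbf x,t)=\mathbf x^{\mathrm T}\widehat{\boldsymbol\beta}+\widehat g_n(t)$ gives the result for the averaged estimator.

**Corollary 3.1.** *Suppose that, almost surely, $\widehat{\boldsymbol\beta}\to\boldsymbol\beta_0$ and $\widehat g_n\to g_0$ uniformly on compact sets. Under the conditions in Theorem 3.2 b), $\widehat\lambda_{\rm MA}(a,\widehat\sigma)=0$ has a consistent solution.*

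For the third estimator we add a condition.

**A4** There is a Borel function $m^\star$ such that, for every $\eta>0$,
$$n^{-1}\#\{i\le n:|\widehat m_i-m^\star(\mathbf x_i,t_i)|\ge\eta\}\xrightarrow{a.s.}0 .$$

The function $m^\star$ may differ from $m$. Condition **A4** holds if the fit converges almost surely to $m^\star$ uniformly on compact sets, as Molina *et al.* (2017) assume for a related estimator.

**Theorem 3.3** (Theorem 4.3 of BBGP, corrected). *Under **A2**, **A3** and **A4**:*

*a) If $m^\star(\mathbf X,T)$ has no atoms, then $\|\widehat F_{\rm W}-F\|_\infty\xrightarrow{a.s.}0$.*

*b) With or without atoms, if **A1** holds, $\widehat\sigma\xrightarrow{a.s.}\sigma_0$ and $\lambda(\cdot,\sigma_0)$ changes sign at $\theta$, then $\widehat\lambda_{\rm W}(a,\widehat\sigma)=0$ has a consistent solution.*

### 3.1 Some comments

In their Theorem 4.2 b) and its corollary, BBGP print $\lambda$ where the proof uses $\lambda_Z$. The latter must be meant. Indeed, let $Z=\pm1$ with equal probabilities and let the errors be normal. Take $\widetilde m=m$, $\widehat\sigma=\sigma_Z=1$, and $\psi_1$ smooth, odd, nondecreasing and equal to 1 on $[1/2,\infty)$. Then $\lambda(\cdot,1)$ is strictly decreasing and vanishes at 0, but for odd $n$ the estimating equation has no root in $[-1/2,1/2]$.

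The difficulty with their Theorem 4.3 is more serious. It claims both conclusions of Theorem 3.3 with no condition on the fit. With $w_i=\delta_i/p(\mathbf x_i,t_i)$, its proof bounds $|\sum_i(1-w_i)I_B(\widehat m_i)|$ by $\sum_i(1-w_i)$. This is not valid, because the factors $1-w_i$ take both signs. The statement itself fails.

**Proposition 3.1.** *There are a model (1)–(2), with $Z$ and $\epsilon$ symmetric about $\theta=0$, and a smoother (3), with a positive kernel and $h_n=12/n$, having the following properties. All hypotheses of Theorem 4.3 of BBGP hold, with $p_n=p$ and $\widehat\sigma=\sigma_0$. Nevertheless, whatever the estimator $\widehat{\boldsymbol\beta}$, the distance $\|\widehat F_{\rm W}-F\|_\infty$ does not tend to 0 in probability, and $\widehat\lambda_{\rm W}(a,\widehat\sigma)=0$ has no consistent solution.*

The reason is that $\widehat m_i$ depends on $\delta_i$. This is the overfitting bias that is usually avoided by sample splitting (Chernozhukov *et al.*, 2018) or by stability conditions (Chen, Syrgkanis and Austern, 2022).

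The example relies on extreme undersmoothing. For the scores allowed by BBGP, the location estimator remains consistent even if the fit has no limit, provided that $\widehat g_n$ does not oscillate too much. Let $t_{(1)}\le\dots\le t_{(n)}$ be the ordered design points.

**Proposition 3.2.** *If $\psi_1$ has a bounded and integrable derivative, then Theorem 3.3 b) holds, for any $\widehat{\boldsymbol\beta}$, with **A4** replaced by*

$$D_n=\frac1n\sum_{i=1}^{n-1}\min\big(1,|\widehat g_n(t_{(i+1)})-\widehat g_n(t_{(i)})|\big)\xrightarrow{a.s.}0 .$$

*This condition holds whenever the total variation of $\widehat g_n$ is almost surely $o(n)$.*

## 4 Final comments

Each of the six assertions in Theorems 3.1 to 3.3 comes from one choice of function in Lemma 5.1 below. For Theorem 3.1 a) alone, the usual Glivenko–Cantelli argument has about the same length. The gain is that the other five assertions need no further approximation argument. In particular, parts b) no longer depend on parts a), which is why $\psi_1$ need not be differentiable. Huber's score, which the original **A1** excludes, is therefore covered.

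## 5 Appendix

Section 5.1 contains the whole proof of the three theorems. The two propositions are proved in Sections 5.2 and 5.3, and are not used for the theorems.

### 5.1 Proofs of the theorems

For random vectors $\widehat v_i$, which may depend on $n$ and on the whole sample, write $\widehat v_i\approx v_i$ if

$$r_n(\eta)=n^{-1}\#\{i\le n:\|\widehat v_i-v_i\|\ge\eta\}\xrightarrow{a.s.}0\qquad\text{for every }\eta>0 .$$

This relation can be checked one coordinate at a time.

**Lemma 5.1.** *Let $v_i$ be independent copies of $V$ and let $\widehat v_i\approx v_i$, all with values in a Borel subset $S$ of a Euclidean space. Let $C$ be a compact metric space and $f:S\times C\to\mathbb R$ a bounded Borel function. Suppose that, for each $c\in C$, $f$ is jointly continuous at $(V,c)$ with probability one. Then $M(c)=Ef(V,c)$ is continuous and*

$$\sup_{c\in C}\Big|\frac1n\sum_{i=1}^nf(\widehat v_i,c)-M(c)\Big|\xrightarrow{a.s.}0 .$$

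PROOF. By dominated convergence $M$ is continuous, so we may subtract it from $f$ and assume $M=0$. Fix $\varepsilon>0$ and $c\in C$, and let

$$f_\eta(v)=\sup\{f(v',c'):\|v'-v\|<\eta,\ \operatorname{dist}(c',c)<\eta\}.$$

This function is Borel, since the sets $\{f_\eta>s\}$ are open in $S$. As $\eta\downarrow0$, $f_\eta(V)\downarrow f(V,c)$ almost surely, so $Ef_\eta(V)<\varepsilon$ for some $\eta>0$. Now

$$\sup_{\operatorname{dist}(c',c)<\eta}\ \frac1n\sum_{i=1}^nf(\widehat v_i,c')\ \le\ \frac1n\sum_{i=1}^nf_\eta(v_i)+2\|f\|_\infty\,r_n(\eta).$$

By the strong law, the right side is almost surely less than $\varepsilon$ for large $n$. Finitely many such balls cover $C$. The same argument applies to $-f$, and $\varepsilon$ is arbitrary. □

Put $W=\delta/p(\mathbf X,T)$ and $w_i=\delta_i/p(\mathbf x_i,t_i)$. By (2),

$$E(W\mid Y,\mathbf X,T)=1. \tag{4}$$

Under **A2** and **A3**, replacing $p_n$ by $\max(p_n,A/2)$ almost surely changes nothing for large $n$. We may thus take the coordinate $w$ below to range over $[0,2/A]$. Moreover,

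$$\max_{i\le n}|\widehat w_i-w_i|\le2A^{-2}\|p_n-p\|_\infty\xrightarrow{a.s.}0, \tag{5}$$

so that $\widehat w_i\approx w_i$.

PROOF OF THEOREM 3.1. a) We use the quantile representation $Y=F^{-1}(U)$, with $U$ uniform on $(0,1)$. It holds almost surely for any $F$, on taking $U=F(Y-)+\xi\{F(Y)-F(Y-)\}$ with $\xi$ an independent uniform variable (Rüschendorf, 2009). Representing each $y_i$ in this way, we have $y_i\le y$ if and only if $u_i\le F(y)$.

Apply the lemma to $(\widehat w_i,u_i)\approx(w_i,u_i)$, with

$$f=w\,I(u\le c),\qquad C=[0,1].$$

The continuity condition holds because $P(U=c)=0$. At $c=F(y)$ the average is $\widehat F_{\rm S}(y)$, and $M(c)=E\{WI(Y\le y)\}=F(y)$ by (4).

b) Fix $a$ and apply the lemma to $(\widehat w_i,y_i)\approx(w_i,y_i)$, with

$$f=w\,\psi_1\big((y-a)/c\big),\qquad C=[\sigma_0/2,2\sigma_0].$$

By (4), $M(c)=\lambda(a,c)$. Hence $\widehat\lambda_{\rm S}(a,\widehat\sigma)\xrightarrow{a.s.}\lambda(a,\sigma_0)$.

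We finish with the usual sign argument (see Huber, 1964). For each $k\ge1$, choose two points within $1/k$ of $\theta$ at which $\lambda(\cdot,\sigma_0)$ has opposite signs. Almost surely, for large $n$, the continuous function $\widehat\lambda_{\rm S}(\cdot,\widehat\sigma)$ also has opposite signs there, and so it vanishes between them. Its zero nearest to $\theta$ (the smaller one in case of a tie) is therefore a consistent solution. □

PROOF OF THEOREM 3.2. Put $z_i=m(\mathbf x_i,t_i)$. Fix $\eta>0$ and a compact set $\mathcal K$. Almost surely, for large $n$, $|\widetilde m_i-z_i|\ge\eta$ implies $(\mathbf x_i,t_i)\notin\mathcal K$. The proportion of indices with $(\mathbf x_i,t_i)\notin\mathcal K$ tends to $P((\mathbf X,T)\notin\mathcal K)$, which can be made arbitrarily small. Hence $\widetilde m_i\approx z_i$. This argument also justifies the remark following **A4**.

a) Apply the lemma with $f=I(z\le c)$ and $C=\{c\}$, for each $c$ in a countable dense set containing no atom of $Z$. Almost surely the distribution functions converge on that set. This gives weak convergence, which $\Pi$ metrizes.

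b) Apply the lemma with $f=\psi_1((z-a)/c)$ and $C=[\sigma_Z/2,2\sigma_Z]$. Then $M(c)=\lambda_Z(a,c)$, and the sign argument concludes the proof. □

PROOF OF THEOREM 3.3. Put $z_i^\star=m^\star(\mathbf x_i,t_i)$. By (5) and **A4**, $(\widehat w_i,y_i,\widehat m_i)\approx(w_i,y_i,z_i^\star)$.

a) Apply the lemma with $f=(1-w)I(z\le c)$ and $C=[-\infty,\infty]$. The continuity condition holds because $m^\star(\mathbf X,T)$ has no atoms, and $M=0$ by (4). Thus $\|\widehat F_{\rm W}-\widehat F_{\rm S}\|_\infty\xrightarrow{a.s.}0$, and Theorem 3.1 a) gives the result.

b) Apply the lemma with $f=w\,\psi_1((y-a)/c)+(1-w)\,\psi_1((z-a)/c)$ and $C=[\sigma_0/2,2\sigma_0]$. By (4), $M(c)=\lambda(a,c)$, and the sign argument concludes the proof. □

### 5.2 The counterexample

PROOF OF PROPOSITION 3.1. Let $\gamma>0$ be a small constant, chosen below. It serves only to make $X$ nondegenerate and $K$ positive.

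*The model.* Let $T$, $X$ and $\epsilon$ be independent, with $T$ uniform on $[0,1]$, $X$ Bernoulli$(\gamma)$, and $\epsilon=\pm1$ with equal probabilities. Let $\beta_0=0$ and

$$(g_0(t),p(x,t))=\begin{cases}(-2,\,1),& t\le1/2,\\ (2,\,1/2),& t>1/2.\end{cases}$$

In (3), take $h=h_n=12/n$, Huber's score $\psi(u)=\max(-3,\min(u,3))$ and the true error scale $\widehat s\equiv1$. Let $K(u)=1$ for $|u|\le1$ and $K(u)=\gamma e^{-|u|}$ otherwise. Equation (3) then always has a solution, and any solution may be used.

Take $p_n=p$, $\widehat\sigma=\sigma_0=1$ and

$$\psi_1(u)=8u-u|u|\quad(|u|\le4),\qquad \psi_1(u)=16\operatorname{sign}(u)\quad(|u|>4).$$

Any other value of $\sigma_0$ can be accommodated by rescaling $\psi_1$. This score is odd and continuously differentiable, with $|\psi_1|\le16$, $|\psi_1'|\le8$ and $\int|\psi_1'|=32$. Since $Y$ is uniform on $\{\pm1,\pm3\}$, the function $\lambda(\cdot,1)$ vanishes at 0 and is strictly decreasing on $[-1,1]$. All the hypotheses of BBGP therefore hold.

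*Reduction to a mean.* Let $L_n=\widehat\lambda_{\rm W}(0,1)$. As $|w_i|+|1-w_i|\le3$, we have $|L_n|\le48$, and $|L_n|\le24|a|$ for every root $a$ of $\widehat\lambda_{\rm W}(\cdot,1)$. As $\widehat F_{\rm W}$ has total mass one, integration by parts gives $|L_n|\le32\|\widehat F_{\rm W}-F\|_\infty$. Either conclusion of their theorem would thus imply $EL_n\to0$. We show that $\limsup EL_n<0$.

By (4) and the symmetry of $Y$,

$$EL_n=\frac1n\sum_{i=1}^nE\{(1-w_i)\psi_1(\widehat m_i)\}.$$

The event $t_i\le1/2$ contributes nothing, since $w_i=1$ there. The event that $t_i$ is within $h$ of $1/2$ or of 1 contributes $O(h)$. From now on we condition on $t_i\in(1/2+h,1-h)$, so that $1-w_i=1-2\delta_i$.

*Replacing the fit by a local mean.* Let $B=\{j:\delta_j=1,\ |t_j-t_i|\le h\}$. Let $\overline m_i$ be the mean of $y_j$ over $B$, and put $\overline m_i=\widehat m_i$ if $B$ is empty. Put $R=3\gamma\sum_{j\ne i}e^{-|t_j-t_i|/h}$, so that $ER\le6\gamma nh=72\gamma$.

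Outside an event of probability at most $25\gamma$, we have $x_j=0$ whenever $|t_j-t_i|\le h$. In that case (3) gives

$$\Big|\sum_{j\in B}\psi(y_j-\widehat m_i)\Big|\le R .$$

Since $y_j\in\{1,3\}$ for $j\in B$, the nonincreasing function $g\mapsto\sum_{j\in B}\psi(y_j-g)$ equals $\#B\,(\overline m_i-g)$ on $[0,4]$. If also $R<1$, it follows that $|\widehat m_i-\overline m_i|\le R$. Hence $E\min(1,|\widehat m_i-\overline m_i|)\le97\gamma$, and

$$E|\psi_1(\widehat m_i)-\psi_1(\overline m_i)|\le32\cdot97\,\gamma. \tag{6}$$

*The bias of the local mean.* We have $\#B=N+\delta_i$, where $N$ is Binomial$(n-1,h)$ and independent of $\delta_i$. The errors are independent of the covariates and the indicators, and $\psi_1(2+e)=12+4e-e^2$ for $|e|\le1$. So, given $N$ and $\delta_i$ with $N+\delta_i\ge1$, the mean of $\psi_1(\overline m_i)$ is $12-1/(N+\delta_i)$.

Consequently $2E\{(1-2\delta_i)\psi_1(\overline m_i)\mid N\}$ equals $-1/\{N(N+1)\}$ if $N\ge1$, and is at most $16-11=5$ if $N=0$. Therefore

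$$2E\{(1-2\delta_i)\psi_1(\overline m_i)\}\le5P(N=0)-\tfrac12P(N=1)\longrightarrow5e^{-12}-6e^{-12}=-e^{-12}.$$

This bound depends on neither $i$ nor $t_i$. Integrating over $t_i$ and using (6), we get

$$\limsup_nEL_n\le-\tfrac14e^{-12}+32\cdot97\,\gamma ,$$

which is negative for $\gamma=10^{-10}$. □

### 5.3 Fits without a limit

PROOF OF PROPOSITION 3.2. Fix $\varepsilon>0$, and choose an integer $k$ with $(d+1)\log(k+1)/k\le A^2\varepsilon^2$. Order the observations by $t_i$ and cut them into $\lceil n/k\rceil$ consecutive blocks of size at most $k$. Let $s_i$ be the smallest design point in the block of $i$, and put $m_i^\circ=\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}+\widehat g_n(s_i)$. By the triangle inequality,

$$\frac1n\sum_{i=1}^n\min(1,|\widehat m_i-m_i^\circ|)\le kD_n\xrightarrow{a.s.}0. \tag{7}$$

Sets of the form $\{\mathbf x:\mathbf x^{\mathrm T}\boldsymbol\beta\le c\}$ pick out at most $(k+1)^{d+1}$ subsets of any $k$ points in $\mathbb R^d$ (Devroye, Györfi and Lugosi, 1996, Chapter 13). Hence every set $\{i:m_i^\circ\le y\}$ belongs to a family that is determined by the covariates and has at most

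$$(k+1)^{(d+1)\lceil n/k\rceil}\le(k+1)^{d+1}e^{nA^2\varepsilon^2}$$

members.

Given the covariates, the variables $1-w_i$ are independent and centred, and each lies in an interval of length $1/A$. By Hoeffding's (1963) inequality, their sum over a fixed set exceeds $n\varepsilon$ in absolute value with probability at most $2e^{-2nA^2\varepsilon^2}$. The union bound and the Borel–Cantelli lemma give, almost surely for large $n$,

$$\sup_y\Big|\frac1n\sum_{i=1}^n(1-w_i)I(m_i^\circ\le y)\Big|\le\varepsilon .$$

Integration by parts then gives, for every $a$,

$$\Big|\frac1n\sum_{i=1}^n(1-w_i)\,\psi_1\Big(\frac{m_i^\circ-a}{\widehat\sigma}\Big)\Big|\le\varepsilon\Big(\|\psi_1\|_\infty+\int|\psi_1'|\Big).$$

The function $\psi_1$ is bounded and Lipschitz, and $\widehat\sigma\xrightarrow{a.s.}\sigma_0>0$. By (5) and (7), replacing $(w_i,m_i^\circ)$ by $(\widehat w_i,\widehat m_i)$ therefore changes the left side by $o(1)$ almost surely. Since $\varepsilon$ is arbitrary, $\widehat\lambda_{\rm W}(a,\widehat\sigma)-\widehat\lambda_{\rm S}(a,\widehat\sigma)\xrightarrow{a.s.}0$. By the proof of Theorem 3.1 b), $\widehat\lambda_{\rm W}(a,\widehat\sigma)\xrightarrow{a.s.}\lambda(a,\sigma_0)$, and the sign argument concludes the proof. □
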